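# The Price of Efficiency in Active Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an efficient pool-based active learner for halfspaces can approach OPT, the optimal label complexity of its pool. The ALuMA algorithm is within a factor $O(d\log(1/\gamma))$ of OPT in dimension $d$ with margin $\gamma$. We prove that a polynomial factor is unavoidable. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time learner is within a factor $d^{1/2-\epsilon}$, even for noiseless pools of polynomial size and inverse-polynomial margin. The exponent $1/2$ is sharp. More generally, when OPT is between $d$ and $d^2$, efficient learning costs $d^{1\pm o(1)}\sqrt{\mathrm{OPT}}$ labels in the worst case. The same construction shows that estimating OPT within a factor $d^{1/2-\epsilon}$ is NP-hard under randomized reductions.

## 1. Introduction

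A pool-based active learner sees $m$ unlabeled points and pays for each label it asks to see. If the labels come from a halfspace, a few of them may determine all the rest. How many are needed depends on the pool. Points on a line can be labeled by binary search, while points on a circle may all have to be queried (Dasgupta, 2004). The natural benchmark is therefore OPT, the worst-case number of queries of the best strategy for the given pool.

Greedy strategies approximate this benchmark (Arkin et al., 1993; Golovin and Krause, 2010), but a direct implementation for halfspaces takes exponential time. Gonen, Sabato and Shalev-Shwartz (2011) removed this obstacle under a margin assumption. Their algorithm, ALuMA, runs in polynomial time and uses $O(d\log(1/\gamma))\cdot\mathrm{OPT}$ labels. They left open whether a polynomial-time learner can be optimal, and later asked whether the dependence on $d$ is tight (Gonen et al., 2013). Nearly optimal bounds have since been obtained when the learner may query points outside the pool (Hopkins et al., 2020), and when the normal vector comes from a short known list (Black et al., 2025). These results do not address the original question.

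For a hypothesis class given as a table, OPT is hard to approximate to better than the logarithm of the table size (Laber and Nogueira, 2004). This does not yield a factor polynomial in $d$, and there are reasons to think that halfspaces might be easier. A consistent hypothesis and a smallest set of labels that certifies it can both be found by linear programming. Moreover, a hard pool must have small OPT. An unbounded learner must label it cheaply for *every* separator, including all convex combinations of the separators that a reduction has in mind.

We show that the optimal approximation factor is nevertheless $d^{1/2\pm o(1)}$. Our main result is the lower bound. We construct pools on which $d^{1+\epsilon}$ labels suffice for every halfspace, while every efficient learner needs $d^{3/2-\epsilon}$. To show that the exponent cannot be raised, we also give a short matching algorithm.

Several ingredients come from earlier work. Cryptography was used to limit the value of queries by Angluin and Kharitonov (1995), and to separate efficient from unrestricted sample complexity by Decatur et al. (1999). Storing useful information at an address that is expensive to discover is the idea behind the cheat sheets of Aaronson et al. (2016). We also use packed secret sharing (Shamir, 1979; Franklin and Yung, 1992) and the local relaxation of a code (Feldman et al., 2005). The algorithm combines teaching sets, in the manner of Hegedüs (1995), with a cutting-plane method. The main work is to realize a hidden-address structure by linear functions in low dimension, while keeping all other separators easy.

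Section 2 defines the problem and Section 3 states the results. Section 4 gives the construction, and Section 5 explains why it works. Section 6 turns it into a pool, and Section 7 presents the algorithm. The remaining proofs are in the appendices.

## 2. Formal Problem Statement

A pool is a list $X=(x_1,\dots,x_m)$ of rational points in the unit ball $\mathbb B_1^d$. A separator $w\in\mathbb B_1^d$ defines an oracle $L(i)=\operatorname{sgn}\langle w,x_i\rangle$, where $\operatorname{sgn}(0)=1$. The learner queries $L$ adaptively and must output $L(1),\dots,L(m)$. Let $N(A,w)$ be the number of queries made by an algorithm $A$. Define
$$\mathrm{OPT}=\min_A\max_{w\in\mathbb B_1^d}N(A,w),$$
where $A$ ranges over the deterministic algorithms that are correct for every $w$, with no limit on running time.

We say that $(X,L)$ has margin $\gamma$ if some $w\in\mathbb B_1^d$ satisfies $L(i)\langle w,x_i\rangle\ge\gamma$ for all $i$. An *efficient learner* is a randomized algorithm that receives $X$ and $\gamma$, and runs in time polynomial in its input length and $1/\gamma$. It needs to succeed only when $(X,L)$ has margin $\gamma$.

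## 3. Main results

**Theorem 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\omega\in[1,2)$ and $\epsilon>0$. There is a constant $C$ such that, for every efficient learner and infinitely many $d$, there is an instance $(X,L)$ in $\mathbb R^d$ with the following properties:*

1. *The pool has at most $d^C$ points, and the margin is $\gamma=d^{-C}$.*
2. *$\mathrm{OPT}\le d^{\omega+\epsilon}$.*
3. *With probability at least $0.99$, the learner errs or makes more than $d^{1+\omega/2-\epsilon}$ queries.*

Taking $\omega=1$ rules out every approximation factor of the form $d^{1/2-\epsilon}\operatorname{polylog}(m/\gamma)$. The same holds for the relaxed benchmark proposed by Gonen et al. (2011), in which the optimal learner may also assume a margin and fail with small probability, since that benchmark is at most OPT.

It is also hard to tell how many labels a pool requires.

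**Theorem 2** *For every $\epsilon>0$, approximating OPT within a factor $d^{1/2-\epsilon}$ is NP-hard under randomized reductions.*

The next theorem shows that Theorem 1 is sharp for every $\omega$.

**Theorem 3** *There is a learner that runs in time polynomial in its input length and $\log(1/\gamma)$, is always correct on instances with margin $\gamma$, and makes*
$$O\Big(\big(\mathrm{OPT}+d\log(2d/\gamma)\sqrt{\mathrm{OPT}}\big)\log m\Big)$$
*queries in expectation.*

We may run this learner in the span of $X$. Linearly independent points can be labeled arbitrarily, so OPT is at least the dimension of that span. The approximation factor is therefore $O(\sqrt d\,\log(2d/\gamma)\log m)$.

## 4. The construction

We define a polytope $Q\subseteq[0,1]^n$ and a family of affine functions on $\mathbb R^n$, called *tests*. For now, think of a point $\theta\in Q$ as the separator and of a test $f$ as an example with label $\operatorname{sgn}f(\theta)$.

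Fix $\nu\in(0,1]$, a positive integer $H$, and a power of two $c\ge2^{10}$. These are constants. Let $\beta=2/\log_2c$. For large $h$, set
$$k=c^h,\quad b=\log_2k,\quad r=(c/4)^h=k^{1-\beta},\quad a=\lceil14(k/r)\ln k\rceil,\quad B=\lceil k^{\nu/H}\rceil .$$
We identify $[k]$ with $\{0,1\}^b$.

**Keys.** Let $K$ consist of $k^5$ independent uniform elements of $[k]^a$, called *keys*. With probability $1-o(1)$ they are distinct, and
$$|K\cap I^a|\le k\quad\text{for every }I\subseteq[k]\text{ with }|I|\le k-r/2. \tag{1}$$
Indeed, each key lies in a given $I^a$ with probability at most $k^{-7}$, so (1) fails with probability at most $2^k(k^5k^{-7})^k$. We assume both properties from now on.

**Addresses.** Take the complete $B$-ary tree of depth $H$, and number its nodes $0,\dots,\Delta-1$ in preorder. Thus $k^\nu\le\Delta=O(k^\nu)$. An *address* $\alpha$ of a node $t$ assigns a key $\alpha(u)$ to each non-root node $u$ on the path from the root to $t$, including $t$. The root has only the empty address.

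A non-root node $v$ *watches* $t$ if $\operatorname{parent}(v)\le t<v$. The parent of $v$ is then $t$ or an ancestor of $t$, so each node has at most $BH$ watchers.

**Sharing a secret.** Let $\mathbb F$ be the field with $c$ elements. The scheme of height $h$ turns $(c/4)^h$ symbols of $\mathbb F$ into $c^h$ shares. At height zero, a symbol is its own share. Otherwise, split the symbols into groups of $c/4$. For each group, draw a random polynomial of degree less than $c/2$ whose top $c/4$ coefficients are the group. Evaluate all these polynomials at each element of $\mathbb F$. This gives $c$ vectors, which are shared independently by the scheme of height $h-1$.

The *relaxation* of the scheme has a probability distribution for each symbol and each polynomial that occurs in it. The distribution of a polynomial must induce the given distribution on each of its top coefficients and each of its values. This is a linear system with $O(k)$ variables.

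**Lemma 4** *The joint distribution of any fewer than $r$ shares does not depend on the secret. Further, let $k\eta<1$, and suppose that in a solution of the relaxation fewer than $r$ share distributions lack an atom of mass at least $1-\eta$. Then each secret symbol's distribution has an atom of mass at least $1-k\eta$.*

**Proof** We use induction on $h$, the case $h=0$ being trivial. Mark the observed shares for the first claim, and the exceptional shares for the second. Call a sub-scheme heavy if it has at least $(c/4)^{h-1}$ marks. Fewer than $c/4$ are heavy.

The inputs of the heavy sub-schemes are jointly uniform, and the other sub-schemes reveal nothing by induction. This proves the first claim. For the second, apply induction to $c/2$ sub-schemes that are not heavy. Each polynomial takes prescribed values at these $c/2$ points with probability at least $1-c^h\eta$, and these values determine it. ∎

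**The polytope.** The input to the construction is a sequence of 3CNF formulas $\varphi_0,\dots,\varphi_{\Delta-1}$. Each has $r$ variables, possibly unused, and at most $r$ clauses of three literals. Fix a balanced map $\mathbb F\to\{0,1\}$, so that symbols represent bits. All variables below lie in $[0,1]$. Each node $t$ has the following variables and constraints; we usually omit the index $t$.

1. A copy of the relaxation. We write $\zeta_s$ for the distribution of share $s\in[k]$, and call $s$ a *slot*. Let $y\in[0,1]^r$ list the probabilities that the secret symbols represent 1.
2. For each clause of $\varphi_t$, the constraint that its literals, evaluated at $y$, sum to at least 1. The first $ab$ coordinates of $y$ form the *key register* $\kappa_{t+1}$ of the next node. It consists of $a$ blocks $\kappa_{t+1,j}\in[0,1]^b$.
3. A vector $z_s\in[0,1]^b$ for each slot.
4. For each watcher $v$ of $t$ and each $j\in[a]$, a separate family of scalars $p_{s,\xi}$ and vectors $q_{s,\xi}\in[0,p_{s,\xi}]^b$, indexed by $s\in[k]$ and $\xi\in\mathbb F$, with
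$$\sum_{s,\xi}p_{s,\xi}=1,\qquad\sum_{s,\xi}q_{s,\xi}=\kappa_{v,j}. \tag{2}$$

These constraints define $Q$. There are $O(n)$ inequalities, and
$$\Delta k\le n=O(\Delta kBa\log k). \tag{3}$$

**The tests.** Let $\rho_\ell=k^{-3\ell}$ and $\tau_0=k^{-3H-6}$. A *level* is a power of two in $[\tau_0,1/4]$. For a node $t$ of depth $\ell$, an address $\alpha$ of $t$, and a triple $e=(s,\xi,i)\in[k]\times\mathbb F\times[k]$, define
$$\mu_\alpha=\sum_u\|\kappa_u-\alpha(u)\|_1,\qquad P_\alpha=2k^2\mu_\alpha/\rho_\ell,$$
$$D_e=1-\zeta_s(\xi)+\|z_s-i\|_1+P_\alpha,\qquad S_e=p_{s,\xi}-2\|q_{s,\xi}-p_{s,\xi}\,i\|_1 .$$
There is one function $S_e$ for each family $(v,j)$. Each difference inside a norm has a fixed sign on $Q$. These expressions are therefore affine on $Q$, and we extend them affinely to $\mathbb R^n$.

The *readouts* of $t$ are the coordinates of the vectors
$$2\kappa_t-\mathbf 1\ \ (t>0),\qquad 2z_s-\mathbf 1,\qquad 2z_s-\mathbf 1+2k^2\tau(2q_{s,\xi}-p_{s,\xi}\mathbf 1),$$
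over all slots, symbols, families and levels $\tau$. They are bounded by $k^2$ in absolute value on $Q$.

We attach the following tests to each pair $(t,\alpha)$:

- Three *gates*: the outer gate $2\rho_\ell-\mu_\alpha$, the inner gate $4\rho_{\ell+1}-\mu_\alpha$, and the exact gate $2\rho_{H+1}-\mu_\alpha$.
- The *slot tests*. For each triple $e$ and level $\tau$, these are the plain test $\tau-D_e$ and, for each family, the probe $\tau+k^2\tau S_e-D_e$.
- The *readout tests* $U-P_\alpha$, for each readout $U$ of each node that $t$ watches.

Since $H$ is constant, the number of tests and their coefficients are polynomially bounded in $k$.

**Intended points.** Choose keys $\sigma_1,\dots,\sigma_\Delta$. They give each node a *true address*. For each $t$, choose a satisfying assignment of $\varphi_t$ that begins with $\sigma_{t+1}$, a sharing $(\xi_{t,s})_s$ of this assignment, and a permutation $\pi_t$ of $[k]$.

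Put the corresponding point masses in the relaxation, and set $z_s=\pi_t(s)$. In family $(v,j)$, take the slot $s$ with $\pi_t(s)=\sigma_{v,j}$. Set $p_{s,\xi_{t,s}}=1$ and $q_{s,\xi_{t,s}}=\sigma_{v,j}$, and set the rest of the family to zero. We call the resulting point of $Q$ *intended*.

**Lemma 5** *At an intended point, every test has absolute value at least $\tau_0$. Tests with a false address are negative. For the true address of $t$:*

1. *The gates are positive.*
2. *A slot test of $(s,\xi,i)$ is positive if and only if $\xi=\xi_{t,s}$ and $i=\pi_t(s)$.*
3. *The sign of a readout test for a node $t'$ is given by the corresponding bit of $\sigma_{t'}$ or of $\pi_{t'}(s)$.*

**Proof** A false address has $\mu_\alpha\ge1$, which makes all its tests at most $-1/2$. The true address has $\mu_\alpha=0$. If $e=(s,\xi_{t,s},\pi_t(s))$, then $D_e=0$ and $S_e\ge0$. Otherwise $D_e\ge1$ and $S_e\le0$. Finally, $q_{s,\xi}=p_{s,\xi}z_s$, so the third type of readout is $2z_s-\mathbf 1$ multiplied by a number that is at least 1. ∎

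## 5. Proof outline

Take $\nu=1$ and ignore factors of $k^\epsilon$. There are $k$ nodes, and the dimension is $k^2$.

At an intended point, the tests of a node are useless without its address. Given the address, it takes about $k$ queries to find one share, and about $k^2$ to recover the next key. The formulas determine all the keys, but an efficient learner cannot solve them. Readouts describe only earlier nodes. The variables $p$ and $q$ depend on later keys, but by Lemma 5 they have no effect on the labels. An efficient learner must therefore pass through the nodes in order, at a total cost of $k^3$.

An unbounded learner solves the formulas. It jumps to the last node $t$ whose exact gate is positive at the predicted address, and uses readouts to label the earlier nodes cheaply. Its difficulty is with the later nodes. At an arbitrary point of $Q$, these may have positive tests at addresses unrelated to the formulas.

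The probes at $t$ locate such addresses. Suppose that the register of a watcher holds a key $\sigma$. By (2), the mass $p$ of family $j$ is concentrated on triples whose last entry is $\sigma_j$. The probes reveal $\sigma_j$ unless one of these triples has $D_e$ nearly zero. If almost all slots had such a triple, Lemma 4 would force the exact gate of $t+1$ to be positive. Otherwise, (1) leaves only $k$ candidates for $\sigma$. Thus $k^2$ queries identify the addresses of all later children of the current subtree's root. This is repeated once per level of the tree.

## 6. Handling arbitrary separators

OPT also accounts for separators that do not correspond to points of $Q$. We handle them by adding examples that carry no information on $Q$, but make every separator far from $Q$ easy.

**Lemma 6** *Let $\mathcal F$ and $\mathcal G$ be families of affine functions on $\mathbb R^n$, and let $\delta\in(0,1)$. Assume that $Q'=\{\theta:g(\theta)\ge0\ \forall g\in\mathcal G\}$ is contained in $[0,1]^n$. Let $N$ bound $n$, $|\mathcal F|$, $|\mathcal G|$, $1/\delta$, and the numerators and denominators of all coefficients. In randomized time $\operatorname{poly}(N)$ one can construct a number $R\ge1$ and a list $X=(x_f)_{f\in\mathcal F}\cup Y$ in $\mathbb R^{n+1}$, with $R$ and all norms at most $\operatorname{poly}(N)$, such that:*

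1. *$R\ge\sqrt n$, and $|\langle(R,\theta),x_f\rangle-f(\theta)|\le\delta$ whenever $\|\theta\|_2\le R$.*
2. *For each $x\in Y$, the function $\langle(R,\theta),x\rangle$ has constant sign on $Q'$ and absolute value at least $1/\operatorname{poly}(N)$ there.*
3. *With probability $1-O(1/n)$, there is a deterministic procedure that, for every $w\in\mathbb R^{n+1}$, makes $O((n+|\mathcal G|)\log N)$ queries and labels $Y$. It then either labels all of $X$, or certifies that $w=\lambda(R,\theta)$ with $\lambda\neq0$, $\|\theta\|_2\le R$ and $g(\theta)\ge-\delta$ for all $g\in\mathcal G$. In the latter case it also finds the sign of $\lambda$.*

Apply the lemma with the tests as $\mathcal F$, the inequalities of $Q$ as $\mathcal G$, and a sufficiently small $\delta=1/\operatorname{poly}(k)$. Let $E$ be the span of the vectors $(R,\theta)$ for which $\theta$ satisfies the equalities of $Q$. Project $X$ orthogonally onto $E$, and scale it into the unit ball by a common factor. This is our pool, and $d=n+1$.

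The pool is constructed from the formulas in polynomial time. Every intended point labels it as in Lemma 5, with margin $1/\operatorname{poly}(k)$. The labels of $Y$ are the same for all intended points, and can be computed by evaluating at any point of $Q$.

## 7. A matching algorithm

We use the following consequence of Vaidya's (1996) cutting-plane method; see also Maass and Turán (1994).

**Lemma 7** *There is a deterministic online learner that holds a vector $u\in\mathbb R^d$, and can be updated with any labeled example $(x,y)$ such that $x\in\mathbb B_1^d\setminus\{0\}$ and $y\langle u,x\rangle\le0$. It gives up by its $M$-th update, where $M=O(d\log(2d/\gamma))$. It never gives up if the examples it has received have margin $\gamma$. Its running time is polynomial in the input length and $\log(1/\gamma)$.*

The hyperplanes $x_i^\perp$ divide $\mathbb R^d$ into open *cells*. We maintain a main copy of the online learner, and one more copy for each pair $(i,y)\in[m]\times\{\pm1\}$. Copy $(i,y)$ works under the hypothesis $L(i)=y$. An index is *undecided* if neither of its copies has given up.

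**Algorithm 1.** While some index is undecided:

1. Choose a cell whose closure contains the main vector, and let $\hat y$ be its labeling. Let $T$ contain one index for each facet of the cell. Set $j=\lceil\sqrt{|T|}\rceil$.
2. For each undecided $i$, tentatively update copy $(i,-\hat y_i)$ $j$ times, or until it gives up. Use only $(x_i,-\hat y_i)$ and examples $(x_f,\hat y_f)$ with $f\in T$. Let $T_i\subseteq T$ be the set of indices $f$ used.
3. Query $T_i$ for $\lceil\log_2m\rceil$ independent uniform undecided indices $i$.
4. If these answers all agree with $\hat y$, query all of $T$. If those answers agree too, return $\hat y$. Otherwise keep the tentative updates of each $i$ for which $L$ agrees with $\hat y$ on $T_i$.
5. Undo the other tentative updates. Update the main copy with a queried label that disagrees with $\hat y$.

When no index is undecided, return for each $i$ the label whose copy has not given up.

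## 8. Discussion

Among pools of polynomial size and inverse-polynomial margin, efficient learning can lose a factor of about $d/\sqrt{\mathrm{OPT}}$. Only logarithmic factors remain once OPT reaches $d^2$.

The hard pools are highly structured, and the exponent $C$ grows as $\epsilon$ decreases. We do not know whether $\mathrm{NP}\ne\mathrm{RP}$ suffices for Theorem 1. Our results also leave open the best approximation factor with no margin assumption, and the best factor against the average-case optimum.

## References

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. In *STOC*, 2016.

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50, 1995.

E. Arkin, H. Meijer, J. Mitchell, D. Rappaport, and S. Skiena. Decision trees for geometric models. In *SoCG*, 1993.

H. Black, K. G. Larsen, A. Mazumdar, B. Saha, and G. So. Actively learning halfspaces without synthetic data. arXiv:2509.20848, 2025.

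S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

J. Feldman, M. Wainwright, and D. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51, 2005.

M. Franklin and M. Yung. Communication complexity of secure computation. In *STOC*, 1992.

D. Golovin and A. Krause. Adaptive submodularity: A new approach to active learning and stochastic optimization. In *COLT*, 2010.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Active learning of halfspaces under a margin assumption. arXiv:1112.1556, 2011.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: An aggressive approach. *Journal of Machine Learning Research*, 14, 2013.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

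M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

E. Laber and L. Nogueira. On the hardness of the minimum height decision tree problem. *Discrete Applied Mathematics*, 144, 2004.

W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.

A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

## Appendix A. Analysis of the Construction

### A.1 An Unbounded Learner Needs Few Labels

Call the formulas *binding* if there are keys $\sigma^*_1,\dots,\sigma^*_\Delta$ such that every satisfying assignment of $\varphi_t$ begins with $\sigma^*_{t+1}$. Unsatisfiable formulas are binding.

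**Theorem 8** *If the formulas are binding, then with probability $1-o(1)$ the pool has $\mathrm{OPT}=O(k^2B^2a\log^2k)$.*

The pool lies in $E$, so we may assume $w\in E$. Run the procedure of Lemma 6, which costs $O(n\log k)$ queries. If it does not finish, then $w=\lambda(R,\theta')$, where $\theta'$ satisfies the equalities of $Q$ and violates no inequality by more than $\delta$.

Let $\theta^\circ$ be the point at which all distributions, including $p$, are uniform, all coordinates of $z_s$ are $1/2$, and $q_{s,\xi}=p_{s,\xi}\mathbf 1/2$. It satisfies the equalities, and it satisfies each inequality with slack at least $k^{-2}$. Hence
$$\theta=(1-\delta k^2)\theta'+\delta k^2\theta^\circ\in Q.$$
Each test changes by at most $\delta\operatorname{poly}(k)$ between $\theta'$ and $\theta$.

Define the *answer* to a test $f$ as the label of $x_f$ times the sign of $\lambda$. For sufficiently small $\delta$,
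$$\text{the answer to }f\text{ is }\operatorname{sgn}f(\theta)\text{ whenever }|f(\theta)|\ge\tau_0/4. \tag{4}$$
It remains to find all the answers. From now on, all functions are evaluated at $\theta$.

Call an address $\alpha$ at depth $\ell$ *live* if $\mu_\alpha<3\rho_\ell$. Call it *open* if its inner gate has a positive answer. The definitions and (4) give the following facts.

- **(F1)** A node has at most one live address. All tests of an address that is not live have negative answers.
- **(F2)** If the outer gate has a positive answer, the address is live. Otherwise $\mu_\alpha\ge\rho_\ell$, so $P_\alpha\ge2k^2$ and all its tests have negative answers.
- **(F3)** An open address has $\mu_\alpha\le5\rho_{\ell+1}$, so it is live and $P_\alpha\le10/k$. An address that is not open has $\mu_\alpha\ge3\rho_{\ell+1}$, so no extension of it to a proper descendant is live.
- **(F4)** If the exact gate has a positive answer, the address is open.

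Fix a node $u$ with an open address $\alpha$. By (F1) and (F3), every live address below $u$ extends $\alpha$. For $t$ in the subtree of $u$, let $\alpha_t$ be the extension of $\alpha$ by the keys $\sigma^*$.

**Lemma 9** *Let $t$ be the last node in the subtree of $u$ for which the exact gate of $(t,\alpha_t)$ has a positive answer, or $t=u$ if there is none. For each child $v>t$ of $u$, the answers to the tests of $(t,\alpha_t)$ determine a list of at most $k$ addresses that contains any live address of $v$.*

**Proof** The address $\alpha_t$ is open, so $D_e\le b+2$ for every triple $e$ at $(t,\alpha_t)$. Call $e$ *sharp* if all its plain tests of level at least $2\tau_0$ have positive answers. In that case $D_e\le3\tau_0$. Each slot has at most one sharp triple.

We first show that there are at most $k-r$ sharp triples. Otherwise, Lemma 4 puts every coordinate of $y$ within $3k\tau_0$ of 0 or 1. By the clause constraints, the rounded vector satisfies $\varphi_t$. Therefore
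$$\|\kappa_{t+1}-\sigma^*_{t+1}\|_1\le3abk\tau_0\le3k^2\tau_0 .$$
A sharp triple also gives $\mu_{\alpha_t}\le3\tau_0$. Node $t+1\le v$ is in the subtree of $u$, and its parent lies on the path to $t$. Hence $\mu_{\alpha_{t+1}}\le4k^2\tau_0\le\rho_{H+1}$. Its exact gate then has a positive answer, contrary to the choice of $t$.

Now suppose that $v$ has a live address, whose last key is $\sigma=(\sigma_1,\dots,\sigma_a)$. The node $v$ watches $t$. Fix $j\in[a]$. In family $(v,j)$, (2) gives
$$\sum_{s,\xi}\|q_{s,\xi}-p_{s,\xi}\sigma_j\|_1=\|\kappa_{v,j}-\sigma_j\|_1\le3k^{-3}.$$
Summing $S_e$ over $s$ and $\xi$, we find a triple $e=(s,\xi,\sigma_j)$ with $S_e\ge1/(2ck)$. On the other hand, for $i\ne\sigma_j$ we have $\|q-pi\|_1\ge p-\|q-p\sigma_j\|_1$. Thus $S_e\le6k^{-3}$ for every triple whose last entry is not $\sigma_j$.

For a triple that is not sharp, let $2\tau$ be the largest level at which its plain test has a negative answer. Then $\tau\ge\tau_0$, and (4) gives
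$$7\tau/4\le D_e\le8(b+2)\tau .$$
The upper bound follows from the next level if $2\tau<1/4$, and from $D_e\le b+2$ otherwise. *Flag* the triple if its probe at level $\tau$ has a positive answer. If $S_e\ge1/(2ck)$, this probe is at least $\tau$. If $S_e\le6k^{-3}$, it is at most $-\tau/2$. So only triples ending in $\sigma_j$ are flagged, and at least one such triple is sharp or flagged.

Let $I$ be the set of last entries of the triples that are sharp or flagged for some $j$. This set is determined by the answers. We have shown that $\sigma\in I^a$ and $|I|\le k-r+a\le k-r/2$. The keys in $K\cap I^a$ give the required list, by (1). If instead we observe $|I|>k-r/2$, then $v$ has no live address. ∎

Let $J=Ba\log^2k$. Each node has $O(kJ)$ readouts. Since $\Delta=O(k)$, each pair $(t,\alpha)$ has $O(k^2J)$ tests.

**Lemma 10** *Given an open address of a child $v$ of $u$, all answers at the nodes $t$ with $u<t<v$ can be found with $O(k^2BJ)$ queries.*

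**Proof** Query the readout tests of $v$ at this address. By (F3) and (4), they give the correct sign of each readout of these nodes whose absolute value is at least $3/8$.

The key readouts leave a single candidate for the live address of each $t$. Query the gates and readout tests of that candidate. Each node has $O(B)$ watchers, so this costs $O(\Delta BkJ)$ in total.

For the slot tests, fix $s$, $\xi$, a level $\tau$, and a family. Put $\lambda'=k^2\tau$ for probes and $\lambda'=0$ for plain tests. For a coordinate $l$ and a bit $o$, define
$$m_l(o)=|z_s[l]-o|+2\lambda'\,|q_{s,\xi}[l]-p_{s,\xi}\,o| .$$
Then $m_l(0)+m_l(1)=1+2\lambda'p_{s,\xi}$, and $m_l(0)-m_l(1)$ is a readout. The test of $(s,\xi,i)$ is at most
$$\tfrac14+\lambda'p_{s,\xi}-\sum_lm_l(i[l]).$$
If this is at least $-1/16$, then $m_l(1-i[l])-m_l(i[l])\ge3/8$ for every $l$. The readout answers then spell out $i$. We query this one value of $i$, and all other values have negative answers. The total cost is $O(\Delta kJ)$. ∎

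**Proof of Theorem 8** Query all tests of the root, whose address is open. Given $u$ and its open address, we find all answers below $u$ as follows.

1. Query the exact gates of the addresses $\alpha_t$ to find the node $t$ of Lemma 9. Query all tests of $(t,\alpha_t)$.
2. For each child $v>t$ of $u$, query the outer gates of its listed addresses. At most one answer is positive. If there is one, query all tests of that address. By (F1) and (F2), all answers at $v$ are now known.
3. If $t>u$, let $v'$ be the child of $u$ whose subtree contains $t$. Its address $\alpha_{v'}$ is open, by (F3) and (F4). Query all its tests.
4. Among the children in steps 2 and 3, let $v$ be the last one with an open address. By (F3), there is no live address strictly below any later child. Apply Lemma 10 to the nodes between $u$ and $v$, and recurse on $v$. If there is no such $v$, then $t=u$ and all answers are known.

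The recursion follows a single path of length at most $H$. Each call makes $O(k^2BJ)$ queries. ∎

### A.2 An Efficient Learner Needs Many Labels

We hide the keys using a standard minimax argument.

**Lemma 11** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $C'$ and infinitely many $k=c^h$, there are distributions $\Phi_0,\Phi_1$ over 3CNF formulas of length at most $\sqrt k$ with the following properties. Each formula drawn from $\Phi_o$ has exactly one satisfying assignment, and its first bit is $o$. No circuit of size $k^{C'}$ distinguishes $\Phi_0$ from $\Phi_1$ with advantage more than $k^{-C'}$.*

**Proof** Suppose this fails for all large $k$. By the minimax theorem, some distribution over polynomial-size circuits accepts every formula of type 1 with probability at least $k^{-C'}$ higher than every formula of type 0. Sample polynomially many circuits and threshold their average. By Hoeffding's inequality and a union bound over the formulas, some choice of samples computes the type of every such formula.

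By renaming variables, polynomial-size circuits can then find the whole assignment of any uniquely satisfiable formula, and check it. The randomized reduction from SAT to uniquely satisfiable formulas (Valiant and Vazirani, 1986) gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

Fix an efficient learner, and apply Lemma 11 with a sufficiently large $C'\ge3$. Draw $\sigma_1,\dots,\sigma_\Delta$ independently and uniformly from $K$. For each bit $o$ of $\sigma_{t+1}$, draw a formula from $\Phi_o$. Let $\varphi_t$ be the conjunction of these $ab$ formulas on disjoint variables, with their first variables listed first. Since $ab\sqrt k\le r$, this is a valid input to the construction, and the formulas are binding. Finally, draw an intended point using independent random sharings and uniform permutations.

**Theorem 12** *Let $T=(\Delta-1)\lfloor rk/20\rfloor$. The probability that the learner labels this random instance correctly with at most $T$ queries is $o(1)$.*

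**Proof** Stop the learner if it exceeds $T$ queries or its time bound. When it outputs a labeling, let it make one more query, to an outer gate of node $\Delta-1$ that it has labeled positive, if there is one.

A query *reaches* $t$ if it is a test of $t$ at the true address. A successful learner reaches $\Delta-1$. A query *hits* slot $s$ of $t$ if it reaches $t$ and is a slot test of a triple $(s,\xi,\pi_t(s))$. We bound two kinds of events.

*Finding slots too quickly.* Let $A_t$ be the event that, before reaching any node after $t$, the learner hits $r$ distinct slots of $t$ within its first $g=\lfloor rk/20\rfloor$ queries that reach $t$.

Fix all randomness except $\pi_t$. By Lemma 5, until a later node is reached, the run is determined by which of these queries hit a new slot. There are at most $\binom gr$ choices for the first $r$ such positions. Each choice specifies $r$ values of $\pi_t$. Therefore
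$$\mathbb P(A_t)\le\binom gr\frac{(k-r)!}{k!}\le\Big(\frac{eg}r\Big)^r\Big(\frac ek\Big)^r\le2^{-r}.$$

*Guessing a key.* For $v\ge1$, let $G_v$ be the event that the first query to reach any node $\ge v$ reaches $v$ itself, and that fewer than $r$ slots of $v-1$ have been hit by then.

Consider a modified run in which all tests at nodes $\ge v$ are answered negatively. Stop this run just before answering the query that hits an $r$-th distinct slot of $v-1$. If $G_v$ occurs, the modified run queries a test of $v$ whose address ends in $\sigma_v$.

The modified run reads fewer than $r$ shares of node $v-1$. By Lemma 4, we may replace these shares with a sharing of the zero vector without changing its distribution. This holds even though the shares are read adaptively, because the probability of each transcript depends on a fixed set of fewer than $r$ shares.

By Lemma 5, the run now depends on $\sigma_v$ only through $\varphi_{v-1}$. After fixing the keys and all randomness other than this formula, the event in question is computed from $\varphi_{v-1}$ by a circuit. The circuit constructs the pool and simulates the learner. Its size is polynomial in $k$, with an exponent independent of $C'$, so we may assume that it is at most $k^{C'}$.

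Replace the $ab$ parts of $\varphi_{v-1}$, one at a time, by samples from $\Phi_0$. The probability changes by at most $abk^{-C'}$. The resulting run is independent of $\sigma_v$. Hence
$$\mathbb P(G_v)\le abk^{-C'}+(T+1)k^{-5}=O(k^{-2}).$$

Since $\Delta=O(k)$, with probability $1-o(1)$ none of the events $A_t$ and $G_v$ occurs. Suppose that none occurs and that the learner succeeds. We claim that, for every $v$, the first query to reach a node $\ge v$ reaches $v$. This holds for $v=\Delta-1$. If it holds for $v$, the failure of $G_v$ means that $r$ slots of $v-1$ were hit earlier, so it holds for $v-1$.

The failure of $A_{v-1}$ now implies that more than $g$ queries reach $v-1$, for every $v\ge1$. Together with a query that reaches $\Delta-1$, this exceeds $T+1$ queries, a contradiction. ∎

### A.3 Comparing to OPT

**Proof of Theorem 1** Set $\nu=2/\omega-1$. By Theorems 8 and 12 and averaging, some instance satisfies the bound on OPT and gives the learner success probability at most $0.01$ within $T$ queries. Using (3), we have
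$$k^{1+\nu}\le d\le k^{1+\nu+\beta+1/H+o(1)},\qquad \mathrm{OPT}\le k^{2+\beta+2/H+o(1)},\qquad T\ge k^{2+\nu-\beta-o(1)}.$$
Now $2/(1+\nu)=\omega$ and $(2+\nu)/(1+\nu)=1+\omega/2$. Choosing $c$ and $H$ large enough gives items 2 and 3. Item 1 was shown in Section 6, with an exponent that does not depend on the learner. ∎

**Proof of Theorem 2** Take $\nu=1$. Given a 3CNF formula $\psi$, choose $k$ polynomial in its length, so that the length is at most $\sqrt k$. Let every $\varphi_t$ be a copy of $\psi$ that leaves the first $ab$ variables unused.

If $\psi$ is unsatisfiable, the formulas are binding and Theorem 8 applies. If $\psi$ is satisfiable, every sequence of keys gives intended points, and the pool is independent of the keys. The proof of Theorem 12 then applies to each fixed pool without replacing any formula, so it holds for unbounded learners. Thus $\mathrm{OPT}>T$. For large $c$ and $H$, the two bounds differ by a factor greater than $d^{1/2-\epsilon}$. ∎

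## Appendix B. Analysis of the Added Examples

We prove Lemma 6. The main tool says that few randomly perturbed functions can be small at the same point.

**Lemma 13** *Let $N\ge2$ and $\Omega\subseteq[-N,N]^p$. Consider at most $N$ independent random functions on $\Omega$. Suppose that each is $N$-Lipschitz for $\|\cdot\|_\infty$ and satisfies $\mathbb P(|F(z)|\le s)\le N\sqrt s$ for all $z$ and $s$. With probability at least $1-1/N$, at every $z\in\Omega$ fewer than $4p$ of them have absolute value at most $N^{-15}$.*

**Proof** Put $s=N^{-15}$, and take an $(s/N)$-net of $\Omega$ with at most $(3N^2/s)^p$ points. A failure gives $4p$ functions of absolute value at most $2s$ at a net point. Its probability is at most
$$(3N^2/s)^p\,(N^2\sqrt{2s})^{4p}=(12N^{-5})^p\le1/N.\qquad∎$$

We apply this lemma four times, and assume that its conclusion holds each time. All small parameters below are inverse-polynomial in $N$. Rounding the random numbers to $O(\log N)$ bits preserves the conclusions, with half the threshold.

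We identify the affine function $f_0+\langle f',\theta\rangle$ with the vector $(f_0/R,f')$. We also use the fact that $\operatorname{poly}(N)$ vectors in a two-dimensional subspace can be labeled with $O(\log N)$ queries. Indeed, within each quadrant the label changes at most once in angular order.

**Proof of Lemma 6** We may assume $n\ge3$. Call $w$ *near* if it is a nonzero multiple of $(R,\theta)$ with $\|\theta\|_2\le R$. Call every other nonzero $w$ *far*. The list $Y$ consists of rulers, meters and comparators.

*Rulers.* Draw $16(n+1)$ matrices $\Pi\in[-1,1]^{2\times(n+1)}$ with independent uniform entries. Each has operator norm at most $n$. For an orthonormal pair $w,w'$, conditioning on one row gives
$$\mathbb P\big(|\det(\Pi w,\Pi w')|\le s\big)\le2\sqrt{(n+1)s}.$$
Apply Lemma 13 to the set of orthonormal pairs. It gives $\eta_0=1/\operatorname{poly}(n)$ such that, for any two unit vectors, more than half of the matrices satisfy
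$$|\det(\Pi w,\Pi w')|\ge\eta_0\sin\angle(w,w'). \tag{5}$$

Set $R=16n^2/\eta_0$. Take a grid of unit vectors $u\in\mathbb R^2$ with angular gaps at most $\eta_3$. The parameter $\eta_3\le\eta_0/(8n^2)$ will be chosen last. Let $e_0$ be the first coordinate vector. The rulers are $\pm e_0$ and all vectors $\Pi^\top u$ whose first coordinate has absolute value at least $\eta_0/(4n)$. The choice of $R$ ensures item 2 for them. They can be labeled with $O(n\log N)$ queries.

Let $w$ be a far unit vector, so that $\sin\angle(w,e_0)\ge1/\sqrt2$. By (5), for more than half of the matrices, a unit vector $u\perp\Pi w$ satisfies $|\langle u,\Pi e_0\rangle|\ge\eta_0/(\sqrt2n)$. All grid directions within angle $2\eta_3$ of $u$ then give rulers, and two of them have opposite labels.

If a unit vector $w'$ gives the rulers the same labels, then $\Pi w'$ is orthogonal to a direction between these two. Hence $|\det(\Pi w,\Pi w')|\le2\eta_3n^2$. One of these matrices also satisfies (5) for $w$ and $w'$, so
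$$\sin\angle(w,w')\le2\eta_3n^2/\eta_0 .$$
Only $w=0$ labels all the rulers positive. Thus their labels show that $w=0$, or show that $w$ is near, or determine $w/\|w\|$ up to sign and an error of at most $3\eta_3n^2/\eta_0$.

*The other examples.* Add to each $f\in\mathcal F$ an independent uniform offset from $[0,\delta/2]$. By Lemma 13, there is $\eta_1\le1$ such that, whenever $\|\theta\|_2\le R$, fewer than $4n$ shifted functions are within $\eta_1$ of zero.

Let $R'$ bound all $|g(\theta)|$ on this ball, and set
$$\lambda_0=\frac{\delta}{10R},\qquad\eta=\frac{\lambda_0\eta_1}{40nN}.$$
The *comparators* are the functions
$$g(\theta)+\lambda_0\theta_i+\tau+o .$$
Here $g\in\mathcal G$, $i\in[n]$, and $\tau$ ranges over a grid of spacing $\eta$ in $[\delta/2,R'+1]$. Each comparator has its own independent uniform offset $o\in[0,\eta]$.

Apply Lemma 13 to the corresponding functions $\hat g+\tau+o-t_i$. Their arguments are the $|\mathcal G|+n$ free variables $\hat g$ and $t_i$, each ranging over $[-2R'-3,2R'+3]$. We obtain $\eta_2\le\eta/10$ such that, for all values of these variables,
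$$\text{fewer than }4(n+|\mathcal G|)\text{ comparators satisfy }|\hat g+\tau+o-t_i|\le4\eta_2. \tag{6}$$

The *meters* are the functions $g+\tau$, where $\tau$ ranges over a grid of spacing $\eta_2$ in $[\delta/4,R'+1]$, starting at $\delta/4$. They can be labeled with $O(|\mathcal G|\log N)$ queries for every $w$.

Finally, perturb the vector of each comparator and each shifted $f$ by an independent uniform vector from a small cube. Choose the cube so that values at $(R,\theta)$ change by at most $\eta_2$ when $\|\theta\|_2\le R$. This defines $x_f$ and gives item 1. Meters and comparators are at least $\delta/4$ on $Q'$, which completes item 2.

To prove item 3, first label the rulers and meters. If $w=0$, we are done. Two cases remain.

*The direction of $w$ is known approximately.* Apply Lemma 13 to the final perturbations, on the unit sphere. At each unit vector, all but $4(n+1)$ perturbed examples have inner product at least $1/\operatorname{poly}(N)$ in absolute value. This bound does not depend on $\eta_3$. For sufficiently small $\eta_3$, their labels are therefore determined up to a common sign. One query finds the sign, and we query the exceptional examples directly.

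*The vector $w$ is known to be near.* The rulers $\pm e_0$ give the sign of $\lambda$, and we multiply all labels by this sign. For each $g$, the meters either show that $g(\theta)\ge-\delta/4$ or give an estimate $\hat g$ with error at most $\eta_2$. In the first case, all comparators of $g$ are positive.

Fix $i$, and sort its remaining comparators by the known number $t=\hat g+\tau+o$. The value of each is within $2\eta_2$ of $t+\lambda_0\theta_i$. Binary search finds a negative label followed by a positive one, or a positive first label, or a negative last label. Comparators more than $4\eta_2$ below the negative one are negative. Those more than $4\eta_2$ above the positive one are positive. By two applications of (6), only $O(n+|\mathcal G|)$ comparators remain over all $i$. Query them. Now all of $Y$ is labeled.

If no estimate $\hat g$ is below $-3\delta/4$, then $g(\theta)\ge-\delta$ for every $g$, as required.

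Otherwise, fix $g$ with $\hat g<-3\delta/4$. For each $i$, the numbers $t$ of its comparators start below $-\delta/5$, end above $\delta/5$, and have gaps at most $2\eta$. Since $|\lambda_0\theta_i|\le\delta/10$, their labels determine $\theta_i$ within $3\eta/\lambda_0$. This determines every shifted $f(\theta)$ within $\eta_1/4$. By the choice of $\eta_1$, all but $4n$ of the examples $x_f$ now have known labels. We query the rest. ∎

## Appendix C. Analysis of the Matching Algorithm

**Proof of Theorem 3** The cell and its facets can be found by linear programming. An update is always available in step 2. Indeed, a vector that strictly satisfies all the facet constraints lies in the cell, so it misclassifies $(x_i,-\hat y_i)$.

The main copy receives only true labels, so there are at most $M$ rounds. Copy $(i,L(i))$ keeps only updates with true labels, so it never permanently gives up. If $L$ agrees with $\hat y$ on $T$, then a separator with positive margin lies in the cell. The output is therefore always correct, and the running time is polynomial.

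Next, $|T|\le\mathrm{OPT}$. Crossing a facet changes only the labels of the points that define that hyperplane. To identify the cell, any correct algorithm must query one such point for each facet. Thus $j\le j^*=\lceil\sqrt{\mathrm{OPT}}\rceil$, and step 3 costs $O(Mj^*\log m)$ queries in total.

Call a round *good* if $L$ agrees with $\hat y$ on $T_i$ for at least half of the undecided indices. A round that is not good queries all of $T$ with probability at most $1/m$. The expected cost of step 4 over all such rounds is at most $M$.

Consider the good rounds that query all of $T$, other than the last round. In each of them, give $j$ credits to every index whose updates are kept. An index receives at most $2(M+j^*)$ credits in total, since each of its two copies gives up within $M$ updates. While the number of undecided indices is in $(N/2,N]$, each such round distributes at least $jN/4$ credits among at most $N$ fixed indices. The sum of $j$ over that period is therefore at most $8(M+j^*)$.

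There are $O(\log m)$ periods, and step 4 costs $|T|\le jj^*$ in each round. Including the last round, the expected number of queries is
$$O\big(j^*(M+j^*)\log m\big),$$
which is the stated bound. ∎
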